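# Faster Local Liftings of Tree-Structured Markov Chains, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinclair–Jerrum chain samples a uniformly random leaf of a tree of depth $d$, given estimates of the number of leaves in each subtree that are correct within ratio $1+\delta$. For $1/d\le\delta\le1$, Hayes and Sinclair constructed a lifting of this chain with mixing time $O(\delta d^2)$. They asked whether a local construction can reach the optimal order, which is $d$ in this range. Call a lifting $R$-local if each step reads only the estimates within distance $R$ of the current node. For all $0<\delta\le1$ and $1\le R\le d$, we construct an $R$-local lifting whose mixing time from the worst initial state is $O(d+\delta^2d^2/R)$. Already for $R=1$ this is linear up to $\delta=d^{-1/2}$, where the earlier bound is $O(d^{3/2})$. In the same range of parameters, every $R$-local lifting has mixing time $\Omega(d+\delta^2d^2/R)$ on some tree of branching factor at most $d$, and $\Omega(d+\delta^2d^2/(R+\log d))$ on some binary tree. For $1\le\delta\le d$ and branching factor $d$, no lifting of constant radius improves the worst-case mixing time of the original chain by more than a constant factor.

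## 1 Introduction

### 1.1 Background and motivation

A reversible Markov chain often mixes slowly because it keeps retracing its steps. One remedy is to *lift* it: each state is split into several copies, which can record a direction of travel, while the total stationary flow between any two original states stays the same. Diaconis, Holmes and Neal [3] used this device to reduce the mixing time of random walk on a path from quadratic to linear. Chen, Lovász and Pak [2] determined the best speedup available for an arbitrary chain. Their optimal lifting uses global knowledge of the state space, which a sampling algorithm rarely has. How much of the speedup can be obtained from local information?

Hayes and Sinclair [6] studied this question for the following problem. A large tree has all its leaves at depth $d$. For each node $v$ we can obtain an estimate $\widetilde N_v$, correct within ratio $1+\delta$, of the number $N_v$ of leaves below $v$. We want a uniformly random leaf. The chain of Sinclair and Jerrum [15] solves the problem by walking up and down the tree, with the estimates as edge weights. Even with exact estimates, it needs order $d^2$ steps.

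The main theorem of [6] gives, for $\delta\in[1/d,1]$, a lifting with mixing time $O(\delta d^2\log(1/\varepsilon))$ whose steps inspect only the current node and its neighbors. The first open question of that paper is whether a local construction can match the order $O(d(1+\delta)^2)$ available to unrestricted liftings. The paper also asks whether fast liftings exist for larger $\delta$.

### 1.2 Results

We measure locality by a radius $R$: one step may read the estimates within distance $R$ of the current node. The lifting of [6] has radius 1.

Our main result (Theorem 4.1) is, for every $0<\delta\le1$ and $1\le R\le d$, a lifting of radius $R$ with
$$\tau(\varepsilon)=O\Big(\Big(d+\frac{\delta^2d^2}{R}\Big)\log\frac1\varepsilon\Big).$$
As in [6], the bound holds from every initial state. The lifting has $O(1/\delta)$ copies of each node, and the branching factor is arbitrary. For $R=1$ the improvement over [6] is of order $\min\{1/\delta,\delta d\}$, which is unbounded whenever $1/d\ll\delta\ll1$. On a binary tree each step then uses $O(1)$ estimates and arithmetic operations. Our constants are large, and we have not tried to optimize them.

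Our second result (Theorem 5.1) is a lower bound for all liftings of radius $R$, with no restriction on their size. For $\delta\le1$ and branching factor $b$, the worst-case mixing time is
$$\Omega\Big(d+\frac{\delta^2d^2}{R+\log_b d}\Big).$$
So our construction is optimal up to a constant factor when $b\ge d$, and also on binary trees when $R\ge\log d$. On binary trees with smaller $R$, a gap of $O(\log d)$ remains. In particular, for $\delta\le1$ and $b\ge d$, the linear mixing time sought in [6] is attainable exactly when $R=\Omega(\delta^2d)$.

The lower bound extends to $1\le\delta\le d$ provided $R\le d/20$. In that range, for constant $R$ and $b\ge d$, the unlifted chain is already optimal up to a constant factor (Corollary 5.3).

The idea of the construction is as follows; take $R=1$. The particle of [6] may reverse direction with probability of order $\delta$ at every level, to compensate for the discrepancy between an estimate and the sum of the estimates at its children. Along a *random* path these discrepancies largely cancel, and take about $\delta^{-2}$ levels to add up to a constant. This suggests keeping a running total, and reversing only when it overflows. But a particle started at a leaf has no choice of route to the root, and the discrepancies on that route may all have the same sign. Our particle therefore ignores the discrepancies on its own route. Every $1/\delta$ levels it explores a fresh random path, and updates its total from that path instead. We arrange these explorations so that their stationary flows are known exactly, which lets us complete the process to an exact lifting.

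### 1.3 Related work

The closest work is [6]. From it we take the description of liftings by flows, the traps at the leaves, and the plan of proving mixing by first reaching the root and then a trap. Its final section also announces a construction with several momentum values for the case where the tree is a path.

Two other ingredients have precedents in the Monte Carlo literature. Our running total is a discretized slice variable retained between steps, as in Neal's method for clustering Metropolis rejections [10]. Using an auxiliary exact sample in place of an unknown normalizing constant is the idea behind the algorithms of Møller et al. [8] and Murray, Ghahramani and MacKay [9].

Leaf sampling has recently been studied as a model of guided generation from language models. Rohatgi et al. [14] adapt the Sinclair–Jerrum chain to that setting. Golowich et al. [4] analyze particle filters, which are not liftings. Jeon, Vuong and Tao [7] apply the flow cancellation of [6] to masked diffusion models.

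Golowich, Moitra and Rohatgi [5] proved that, on binary trees with weighted leaves and constant-factor errors, no sampling algorithm can make do with $o(d^2/\log^2d)$ queries. This answers the question of [6] negatively for constant error. Their bound applies to all algorithms, whereas ours applies only to liftings. Ours determines the dependence on $\delta$, and it remains informative when one step may read exponentially many estimates. Its proof starts from the score identity for adaptive sampling (see Wolfowitz [16], and O'Donnell and Servedio [11] for decision trees). Our hard instances use estimates that lag behind the truth, a feature also present in an example of [14].

## 2 Preliminaries

### 2.1 Markov chains, liftings and mixing times

**Markov chains.** A *flow* on a finite set $\Omega$ is a nonnegative function $Q$ on $\Omega\times\Omega$ such that $\sum_yQ(x,y)=\sum_yQ(y,x)=:W_x$ for every $x$. We call $W_x$ the *weight* of $x$, and discard states of weight zero. The flow defines a chain with transition probabilities $Q(x,y)/W_x$ and stationary distribution $\pi(x)\propto W_x$, all of whose states are recurrent. The total flow carried by steps of a given kind is called their *rate*.

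**Mixing times.** The mixing time $\tau(\varepsilon)$ is the least $t$ such that, from every initial state, the distribution at time $t$ is within total variation distance $\varepsilon$ of $\pi$. We take $\varepsilon\le1/2$. We use three standard facts [1, 12].

**(F1)** After at least $h\,\tau(1/4)$ steps, for an integer $h\ge0$, the distance from $\pi$ is at most $2^{-h}$.

**(F2)** Suppose the $t$-step distributions from all initial states dominate a common measure of mass $p>0$. Then $\tau(\varepsilon)\le t\lceil p^{-1}\ln(1/\varepsilon)\rceil$.

**(F3)** Start an irreducible chain at $z$, and let $\sigma\ge1$ be a stopping time of finite mean at which the chain is at $z$. The expected time spent in a set $A$ during $[0,\sigma)$ is $\pi(A)\,\mathbb E\sigma$. In particular, the expected time in $A$ between successive visits to $z$ is $\pi(A)/\pi(z)$.

Suppose $z$ is reached from every state in expected time at most $H$. Applying (F3) to the first return to $z$ after hitting $A$ gives
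$$\mathbb E_z[\text{hitting time of }A]\le H/\pi(A).\tag{1}$$

**Liftings.** A chain with flow $\widehat Q$ on $\widehat\Omega$ is a *lifting* of $Q$ if there is a map $\phi:\widehat\Omega\to\Omega$ with
$$Q(u,v)=\sum_{\phi(x)=u,\ \phi(y)=v}\widehat Q(x,y)\qquad\text{for all }u,v\in\Omega.$$
We say that $x$ lies *over* $\phi(x)$. The lifted stationary distribution projects to $\pi$.

### 2.2 Approximate counting and leaf sampling

**Framework.** An *instance* consists of a tree with root $r$ and all leaves at depth $d$, together with positive estimates $\widetilde N_v$ that equal 1 at the leaves. It is *$\delta$-accurate* if
$$(1+\delta)^{-1}N_v\le\widetilde N_v\le(1+\delta)N_v\qquad\text{for all }v.$$
When the branching factor is at most $b$, nodes are named by strings over $\{1,\dots,b\}$, and strings absent from the tree have estimate 0. We write $|v|$ for the depth of $v$.

Let $S_j(v)$ be the sum of the estimates at the depth-$j$ descendants of $v$, with $S_{|v|}(v)=\widetilde N_v$. Accuracy implies
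$$(1+\delta)^{-1}N_v\le S_j(v)\le(1+\delta)N_v\qquad(|v|\le j\le d).\tag{2}$$

**The Sinclair–Jerrum chain.** We use the version in [6]. The edge from $v$ to its parent carries flow $\widetilde N_v$ in each direction. Each non-leaf has a self-loop whose flow equals the total flow leaving it along edges. Each leaf has a self-loop of flow $4d-1$.

A leaf thus has weight $4d$, and a non-leaf $v$ has weight at most $4(1+\delta)N_v$. Hence the subtree $T_v$ rooted at $v$ satisfies
$$\sum_{x\in T_v}W_x\le4(2+\delta)\,dN_v.\tag{3}$$
The stationary distribution is uniform on the leaves, and gives them total mass at least $1/(2+\delta)$.

**Local liftings.** Fix $d$, $b$, $\delta$ and an integer $R\ge1$. The *view* from $v$ is the list of estimates within distance $R$ of $v$. An *$R$-local lifting* is a rule that assigns to every $\delta$-accurate instance a lifting of its Sinclair–Jerrum chain, whose states are pairs (node, label), subject to two conditions.

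1. The distribution of the next state is determined by the current node, the current label, and the view from the current node.
2. Some state over the root is determined by the view from the root.

The second condition allows a simulation to be started. Labels are arbitrary, and may record estimates seen earlier.

## 3 The lifted chain

Let $0<\delta\le1$ and $1\le R\le d$. An instance stays accurate when $\delta$ is increased, so we may assume $\delta\ge\sqrt{R/d}$. Set
$$m=\lfloor1/\delta\rfloor,\qquad k=\lceil4e^{13}\rceil\,m,\qquad t_*=\delta^2d^2/R.$$
Then $m\ge1/(2\delta)$, $m^2R\le d$ and $t_*\ge d$. The construction has four steps.

**Step 1: Cut the tree into blocks.** Call a node a *station*, a *junction* or a *hub* if its depth is a multiple of $R$, $mR$ or $m^2R$ respectively. Leaves count as all three.

For a non-leaf $x$ with child $y$, put
$$q(y\mid x)=S_j(y)/S_j(x),$$
where $j$ is the least station depth greater than $|x|$. These probabilities are determined by the view from $x$.

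For a non-leaf junction $v$, the *block* $B_v$ is the part of $T_v$ from $v$ down to the next level of junctions. Let $J_v$ be its set of bottom nodes. A *descent* is a random path from $v$ to $J_v$ generated by $q$. Write $q_v(x)$ for the probability that a descent visits $x$, and define
$$w_v(x)=\frac{\widetilde N_x}{\widetilde N_v\,q_v(x)},\qquad Z_v=\sum_{u\in J_v}\widetilde N_u,\qquad\mu_v(u)=\frac{\widetilde N_u}{Z_v}\quad(u\in J_v).$$

**Lemma 3.1.** *In every block $B_v$:*

*(a) $1/30\le w_v(x)\le30$ for all $x\in B_v$.*

*(b) Suppose the endpoint $u$ of a descent is accepted with probability $w_v(u)/30$. Then acceptance has probability at least $1/120$, and the accepted endpoint has law $\mu_v$.*

*(c) $\sum_{u\in J_v}\mu_v(u)\,w_v(u)\le e^{13\delta}$.*

*Proof.* (a) We have $w_v(v)=1$. For $x\ne v$, let $z$ be the last station strictly above $x$, and let $j$ be the next station depth after $|z|$. Then
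$$w_v(x)=w_v(z)\cdot\frac{S_j(z)}{\widetilde N_z}\cdot\frac{\widetilde N_x}{S_j(x)},$$
and the last factor is 1 if $x$ is a station. By (2), $w_v(x)$ is therefore a product of at most $m+1$ factors in $[(1+\delta)^{-2},(1+\delta)^2]$. Finally, $(1+\delta)^{2m+2}\le4e^2<30$.

(b) The probability of reaching and accepting $u$ is $\widetilde N_u/(30\widetilde N_v)$, and $Z_v/\widetilde N_v\ge1/4$ by (2).

(c) Let $p(u)=N_u/N_v$. Both $p(u)$ and $q_v(u)$ are products over consecutive stations $z,z'$ on the path to $u$. Their factors are $p_{zz'}=N_{z'}/N_z$ and $q_{zz'}=\widetilde N_{z'}/S_{|z'|}(z)$ respectively. By (2), $|p_{zz'}/q_{zz'}-1|\le(1+\delta)^2-1\le3\delta$. Hence
$$\sum_{z'}\frac{p_{zz'}^2}{q_{zz'}}=1+\sum_{z'}q_{zz'}\Big(\frac{p_{zz'}}{q_{zz'}}-1\Big)^2\le1+9\delta^2.$$
Summing from the bottom of the block upward gives $\sum_up(u)^2/q_v(u)\le(1+9\delta^2)^m\le e^{9\delta}$. Now use $\mu_v(u)\le(1+\delta)^2p(u)$ and $w_v(u)\le(1+\delta)^2p(u)/q_v(u)$. □

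Part (c) is the source of the speedup. An individual ratio $w_v(u)$ may exceed 1 by a constant, but the mean under $\mu_v$ is at most $1+O(\delta)$.

**Step 2: Explore each block before leaving it.** We define a preliminary chain with three kinds of state, where the *index* $i$ ranges over $\{1,\dots,k\}$:

- descending states $(x,\downarrow,a,i)$ for non-leaves $x$, with *mode* $a\in\{\mathsf{probe},\mathsf{test},\mathsf{land}\}$;
- climbing states $(x,\uparrow,a,i)$ for $x\ne r$, with mode $a\in\{\mathsf{exit},\mathsf{test},\mathsf{land}\}$;
- one state $v^*$ for each hub $v$.

A descending particle steps to a child chosen by $q$, and a climbing particle steps to the parent. Direction, mode and index are retained unless the node reached is a junction. In that case the following rules apply as part of the same step.

*At the bottom of a block.* Suppose a descending particle with index $i$ reaches $u\in J_v$. Let $w=w_v(u)$, and draw $U$ uniformly from $(i-1,i]$.

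- In mode $\mathsf{probe}$, put $j=\lceil U/w\rceil$. The new state is $(u,\uparrow,\mathsf{land},j)$ if $j\le k$, and $(u,\uparrow,\mathsf{exit},i)$ otherwise.
- In mode $\mathsf{test}$, accept $u$ with probability $w/30$. On rejection the new state is $(u,\uparrow,\mathsf{test},i)$. On acceptance put $j=\lceil Uw\rceil$; the new state is $(u,\uparrow,\mathsf{exit},j)$ if $j\le k$, and $(u,\uparrow,\mathsf{land},i)$ otherwise.
- In mode $\mathsf{land}$, accept $u$ with probability $w/30$. On rejection the new state is $(u,\uparrow,\mathsf{land},i)$. On acceptance the particle *arrives* at $u$ with *heading* $(\downarrow,i)$.

*At the top of a block.* Suppose a climbing particle with index $i$ reaches a junction $v$. In mode $a\in\{\mathsf{test},\mathsf{land}\}$, its new state is $(v,\downarrow,a,i)$. In mode $\mathsf{exit}$, it *arrives* at $v$ with heading $(\uparrow,i)$.

*Arrivals and departures.* We reserve the word "arrival" for the two events just named. To *depart* from a junction $v$ with heading $(\downarrow,i)$ or $(\uparrow,i)$ is to continue from the state $(v,\downarrow,\mathsf{probe},i)$ or $(v,\uparrow,\mathsf{test},i)$ respectively.

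On arrival at a junction that is not a hub, the heading is *refreshed* with probability $1/m$, meaning that it is replaced by a uniformly random one of the $2k$ headings. The particle then departs with its current heading.

On arrival at a hub $v$, the new state is $v^*$. A step from $v^*$ chooses an available departure heading uniformly, and makes one step of the corresponding state. Only downward headings are available at the root, and only upward ones at a leaf.

Every step of this chain crosses a tree edge. The chain never computes the sums $Z_v$, and the next lemma shows that they cancel from its downward flows.

**Lemma 3.2.** *The preliminary chain has a flow with the following rates. Each available heading departs from each junction $u$ at rate $\widetilde N_u$. In each block $B_v$, descending steps into $x\ne v$ with a given index have rate $\widetilde N_vq_v(x)$ in mode $\mathsf{probe}$, and rate $30\widetilde N_vq_v(x)$ in each of the modes $\mathsf{test}$ and $\mathsf{land}$.*

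*Proof.* Prescribe these rates. Working upward through each block, give every climbing state an outflow equal to its inflow. Flow is conserved at descending states away from junctions, because $q_v(x)$ is the sum of $q_v(y)$ over the children $y$ of $x$. It remains to check the junctions.

Fix a block $B_v$. For $1\le i,j\le k$ put
$$F(i,j)=\sum_{u\in J_v}\widetilde N_vq_v(u)\,\Big|(i-1,i]\cap\big((j-1)w_v(u),\,jw_v(u)\big]\Big|,$$
where the bars denote length. Probes convert index $i$ to index $j$ at rate $F(i,j)$.

Tests with index $j$ accept $u$ at rate $\widetilde N_vq_v(u)w_v(u)=\widetilde N_u$, and hence at total rate $Z_v$. After acceptance, $Uw_v(u)$ is uniform on the second interval above, whose length is $w_v(u)$. So tests convert $j$ to $i$ at the same rate $F(i,j)$.

Consequently, climbing particles reach $v$ at the following rates:
$$\begin{aligned}
(\mathsf{test},j):&\quad(30\widetilde N_v-Z_v)+Z_v=30\widetilde N_v,\\
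(\mathsf{land},j):&\quad(30\widetilde N_v-Z_v)+\sum_iF(i,j)+\Big(Z_v-\sum_iF(i,j)\Big)=30\widetilde N_v,\\
(\mathsf{exit},i):&\quad\sum_jF(i,j)+\Big(\widetilde N_v-\sum_jF(i,j)\Big)=\widetilde N_v.
\end{aligned}$$
The first line counts rejected tests and upward departures from $J_v$. The second counts rejected landings, probes whose new index is at most $k$, and accepted tests whose new index exceeds $k$. The third counts the remaining accepted tests and probes.

The first two lines equal the prescribed outflows at $v$. The third says that each upward heading arrives at $v$ at rate $\widetilde N_v$. Accepted landings bring each downward heading to $u\in J_v$ at rate $\widetilde N_u$. Refreshing preserves these uniform rates. At a hub there are as many arriving headings as departing ones, so flow is conserved there too. □

**Step 3: Top up the edge flows.** Divide all flows by $1830k=30\cdot61k$. The total flow down the edge into $y\in B_v\setminus\{v\}$ becomes
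$$\frac{\widetilde N_vq_v(y)}{30}=\frac{\widetilde N_y}{30\,w_v(y)}.$$
Each pair (mode, index) accounts for a fixed fraction of this, either $1/(61k)$ or $30/(61k)$.

Replace each descending step from $(x,\downarrow,a,i)$, including one made on behalf of a hub state, by an *attempt*. An attempt chooses a child $y$ with probability proportional to $\widetilde N_y$. With probability $1/(30w_v(y))\in[1/900,1]$ it *succeeds*, and the step into $y$ proceeds as before. Otherwise the particle enters a *bounce state* over $y$, from which it returns to $(x,\downarrow,a,i)$. A successful attempt has law $q(\cdot\mid x)$, so this change only inserts delays.

Give the attempts into $y$ total rate $\widetilde N_y$, divided among modes and indices in the same fractions. Successful attempts then carry exactly the old flow. Failed attempts return to the descending state and supply its additional outflow. So we again have a flow, and it sends $\widetilde N_y$ down the edge into $y$. A tree edge is a cut, so the upward flow is $\widetilde N_y$ as well.

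**Step 4: Add self-loops and traps.** Give every state over a non-leaf a self-loop equal to its outflow. These loops project to the required self-loops at the non-leaves.

For each leaf $\ell$, follow [6] in adding a state $\ell^{\rm trap}$. Put flow $\alpha=d/t_*\le1$ in each direction between $\ell^*$ and $\ell^{\rm trap}$, and a self-loop of flow $4d-1-2\alpha$ at $\ell^{\rm trap}$. Together these project to the required loop of flow $4d-1$. Each trap has weight in $[2d,4d]$, so its escape probability lies in $[1/(4t_*),1/(2t_*)]$.

We now have a lifting of the Sinclair–Jerrum chain, with at most $9k+2=O(1/\delta)$ states over each node. To make it $R$-local, store the number $\widetilde N_vq_v(x)$ in the label of each descending state over $x$, and in its bounce states. This number equals $\widetilde N_v$ at the top of a block, and is multiplied by $q(y\mid x)$ at each successful attempt. It is a function of $x$, so it creates no further states. Together with the view from $x$, it determines $w_v(y)$ for each child $y$, and hence all transition probabilities. The initial state is $r^*$.

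## 4 Analysis of the lifted chain

**Theorem 4.1.** *Let $0<\delta\le1$ and $1\le R\le d$. On every $\delta$-accurate instance of depth $d$, the $R$-local lifting of Section 3 satisfies*
$$\tau(\varepsilon)=O\big((d+\delta^2d^2/R)\log(1/\varepsilon)\big).$$
*The implied constant is absolute.*

*Proof.* With the normalization of Section 3, we must show that $\tau(\varepsilon)=O(t_*\log(1/\varepsilon))$. The main task is to bound the hitting time of $r^*$, which we do in three lemmas. The first shows that momentum can persist for $m$ blocks along *every* route to the root.

**Lemma 4.2.** *Suppose the particle departs from a junction $u\ne r$ with heading $(\uparrow,i)$, where $i\le m$. With probability at least $1/(2e)$, its next arrivals are at the successive junctions above $u$, up to and including the nearest hub strictly above $u$.*

*Proof.* Let these junctions be $v_1,\dots,v_h$, so that $h\le m$. After departing upward into $B_{v_t}$, the particle climbs to $v_t$ and makes test descents until one is accepted. By Lemma 3.1(b), the accepted endpoint $u_t$ has law $\mu_{v_t}$, whatever the past.

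We may therefore sample $u_1,\dots,u_h$ and the refresh decisions independently in advance. Put $w_t=w_{v_t}(u_t)$ and $\lambda=e^{13\delta}$. Lemma 3.1(c) gives $\mathbb Ew_t\le\lambda$.

Define $Y_0=i$ and $Y_t=w_tY_{t-1}+1$. As long as the particle has been neither refreshed nor turned back, the index computed in $B_{v_t}$ is at most $Y_t$. So the desired event occurs if no refresh takes place at $v_1,\dots,v_{h-1}$ and $\max_{t\le h}Y_t\le k$.

The process $V_t=\lambda^{-t}Y_t+(m-t)$, for $0\le t\le h$, is a nonnegative supermartingale with $V_0\le2m$. If $Y_t>k$, then $V_t>ke^{-13}\ge4m$. By the maximal inequality, this happens for some $t$ with probability at most $1/2$. Independently, the probability of no refresh is $(1-1/m)^{h-1}\ge1/e$. □

Call a state *travelling* if it is neither a hub state nor a trap.

**Lemma 4.3.** *From any travelling state, the expected time to reach a hub state is $O(d)$.*

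*Proof.* An attempt succeeds with probability at least $1/900$, so each descent or climb takes expected time $O(mR)$. Before its next arrival, the particle performs at most one probe or run of tests, followed by at most one run of landings. By Lemma 3.1(b), each run has $O(1)$ descents in expectation. Hence, from any travelling state, the next arrival occurs in expected time $O(mR)$.

Divide the arrivals into consecutive groups of $2m$. An arrival away from a hub is refreshed to a heading $(\uparrow,i)$ with $i\le m$ with probability $1/(2k)$. So, whatever the past, the first $m$ arrivals of a group include either a hub arrival or such a refresh with probability at least $1-e^{-m/(2k)}=\Omega(1)$. After the first such refresh, Lemma 4.2 gives probability at least $1/(2e)$ of reaching a hub within $m$ more arrivals.

The expected number of arrivals needed is therefore $O(m)$, and the expected time is $O(m^2R)=O(d)$. □

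By these two lemmas every state leads to $r^*$. Since all states are recurrent, the chain is irreducible.

**Lemma 4.4.** *From any state, the expected hitting time of $r^*$ is $O(t_*)$.*

*Proof.* For a hub $u$, let $D_u$ consist of the states over strict descendants of $u$, the descending states over $u$, and the trap at $u$ if there is one. The chain can enter or leave $D_u$ only through $u^*$. The weight of $D_u$ is at most $12dN_u$ by (3), and that of $u^*$ is at least $\widetilde N_u/1830$. By (F3), the expected time in $D_u$ between successive visits to $u^*$ is $O(d)$.

Fix a non-leaf hub $v$, and let $C$ be the set of states $u^*$ with $u$ on the next hub level below $v$. A *round* starts at some $u^*\in C$ and ends at the next visit to $C\cup\{v^*\}$.

The first step of a round holds, enters $D_u$, or departs upward. In the last case the round ends at the first hub state reached. By the previous paragraph and Lemma 4.3, a round has expected length $O(d)$.

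The first step is an upward departure with index at most $m$ with probability $\Omega(1)$. This holds at leaves too, since $\alpha\le1$. By Lemma 4.2, the round therefore ends at $v^*$ with probability $\Omega(1)$.

Both estimates are uniform over $C$, so $v^*$ is reached from any state of $C$ in expected time $O(d)$. There are $\lceil d/(m^2R)\rceil\le8\delta^2d/R$ hub levels below the root. Thus $r^*$ is reached from any hub state in expected time $O(t_*)$. Finally, a hub state is reached in expected time $O(d)$ from a travelling state, and at most $4t_*$ from a trap. □

We can now finish the proof of Theorem 4.1. Let $H=O(t_*)$ be an integer bounding the expectations in Lemma 4.4. By (3), the traps have total stationary mass at least $2dN_r/(12dN_r)=1/6$. So by (1), the time $\sigma$ to hit a trap from $r^*$ has mean at most $6H$.

From any state $z$, the chain reaches $r^*$ by time $2H$ with probability at least $1/2$. If it then enters $\ell^{\rm trap}$ within $12H$ steps and stays there, it is in that trap at time $14H$. Hence
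$$\Pr\nolimits_z[X_{14H}=\ell^{\rm trap}]\ \ge\ \frac12\,\Pr\nolimits_{r^*}[\sigma\le12H,\ X_\sigma=\ell^{\rm trap}]\,\Big(1-\frac1{2t_*}\Big)^{14H}.$$
The right side does not depend on $z$, and its sum over $\ell$ is at least $\frac14e^{-14H/t_*}=\Omega(1)$. The theorem follows from (F2). □

## 5 A lower bound for local liftings

**Theorem 5.1.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $b\ge2$, $0<\delta\le d$ and $1\le R\le d/20$. For every $R$-local lifting, some $\delta$-accurate instance of depth $d$ and branching factor at most $b$ has*
$$\tau(1/4)\ge c\Big(d+\frac{\delta^2d^2}{R+\log_bd}\Big).$$
*If $\delta\le1$, the same holds for all $1\le R\le d$.*

The proof hides a small bias in many independent signs on one side of the tree. The bias changes the stationary mass of that side, so the lifted chain must respond to it. But a rapidly mixing chain responds mainly to the signs it has read recently, and the lifting condition limits the rate at which it reads them.

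*Proof.* Let $\tau$ be the supremum of $\tau(1/4)$ over the permitted instances. With exact estimates the leaves have stationary mass at least $1/2$, and they cannot be reached from the root in fewer than $d$ steps. So $\tau\ge d$. This settles the case $\delta<d^{-1/2}$, and also the case $\delta\le1$, $R>d/20$.

We may therefore assume $\delta\ge d^{-1/2}$ and $R\le d/20$. We may also assume $\tau\le d^4$, since otherwise there is nothing to prove. If $b>d$, we use only trees of branching factor at most $d$ and replace $b$ by $d$; this changes $R+\log_bd$ by a factor of at most 2.

**The instances.** Set
$$s=R+\lceil60\log_bd\rceil,\qquad n=\lfloor d/(4s)\rfloor-1,\qquad D=(n+1)s,$$
$$\delta'=\min\{\delta,1\},\qquad\eta=\delta'/20,\qquad K=(1+\delta)/(1+\delta').$$
For large $d$ we have $n\ge3$, $n\ge d/(8s)$ and $D\le d/4$. Also $\eta K\ge\delta/40$.

The root has two children, and below each of them the tree is complete $b$-ary down to depth $D$. Let $L$ be the subtree of the left child. The nodes of $L$ at depths $s,2s,\dots,ns$ are *markers*, and each marker $u$ carries a sign $\xi_u\in\{-1,1\}$.

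For $1\le|v|\le D$ put
$$a_v=2^{d/2}\,b^{D-|v|}\prod_u(1+\eta\xi_u),$$
where the product is over the markers $u$ above $v$ with $|u|\le|v|-s$. Both children of the root have value $\bar a=2^{d/2}b^{D-1}$, and we put $a_r=2\bar a$.

At depth $D$ we have $2^{3d/8}\le a_v\le2^{5d/8}$. Below each such $v$, attach the tree spanned by the first $\lceil a_v\rceil$ leaves of a complete binary tree of height $d-D$. The estimates are
$$\widetilde N_v=\begin{cases}a_v/K,&|v|\le D,\\ KN_v,&D<|v|<d,\\ 1,&|v|=d.\end{cases}$$

For $\theta\in[0,1/n]$, let $\Pr_\theta$ make the signs independent with mean $\theta$. A *family* is either the set of all markers at depth $s$, or the set of markers $s$ levels below a given marker of depth less than $ns$. Every family has at least $b^{s-1}\ge d^{60}$ members, and there are at most $d^d$ families.

Let $G_\theta$ be the event that the average sign in every family is within $d^{-25}$ of $\theta$. By Hoeffding's inequality,
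$$\Pr\nolimits_\theta[G_\theta\text{ fails}]\le2d^d\exp(-d^{10}/2)\le e^{-d}.$$

**Lemma 5.2.** *There are a deterministic function $g$ with $g(1/n)-g(0)\ge\eta/24$ and a number $\beta=O(n/(K^2d))$ such that, for every $\theta\in[0,1/n]$, the following hold on $G_\theta$.*

*(a) The instance is $\delta$-accurate.*

*(b) $\pi(L)=g(\theta)+O(d^{-24})$.*

*(c) In stationarity, a step enters a marker from its parent with probability at most $\beta$.*

*Proof.* (a) Let $v\in L$ have depth at most $D$. Apart from rounding, $N_v/a_v$ is an average over the depth-$D$ descendants $y$ of $v$. The quantity averaged is the product of $1+\eta\xi_u$ over the markers $u$ above $y$ with $|u|>|v|-s$.

At most one of these markers is at or above $v$. The next ranges over all or part of a family, and every later one ranges over whole families. Average from the deepest level upward, and bound the first two factors individually. As all factors are positive, the result lies between
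$$(1-\eta)^2(1-2\eta/n)^n\quad\text{and}\quad(1+\eta)^2(1+2\eta/n)^n.$$
Rounding contributes a factor of at most $1+2^{-3d/8}$. Hence $|\ln(N_v/a_v)|\le5\eta\le\ln(1+\delta')$. The same bound holds in the right subtree, where there is only rounding, and therefore at the root. Since $K\ge1$ and $K(1+\delta')=1+\delta$, all estimates are accurate.

(b) Let $\Sigma_j$ be the sum of the estimates at depth $j$ in $L$. Let $e_j$ be the number of marker depths that are at most $j-s$, so $e_j=n$ for $j\ge D$. When we average from the top of $L$, only whole families occur. Thus
$$\Sigma_j=K_j\,\bar a\,(1+\eta\theta)^{e_j}\big(1+O(d^{-24})\big),$$
where $K_j$ is $1/K$, $K$ or $1$ according as $j\le D$, $D<j<d$ or $j=d$.

The total weight of $L$ is $2\Sigma_1+4\sum_{1<j<d}\Sigma_j+(4d+2)\Sigma_d$. Let $\omega(\theta)$ be this expression with the error factors omitted. Up to the same relative error, the right subtree has weight $\omega(0)$. The root has weight $4\bar a/K\le\omega(0)$. So (b) holds with
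$$g(\theta)=\frac{\omega(\theta)}{\omega(\theta)+\omega(0)+4\bar a/K}.$$

The depths $j\le D$ contribute at most $d\bar a$ to $\omega(0)$, and the others at least $2Kd\bar a$. Since $1+\eta\le(1+\eta/n)^n\le2$, it follows that
$$(1+\eta/2)\,\omega(0)\le\omega(1/n)\le2\,\omega(0).$$
Substituting in the formula for $g$ gives $g(1/n)-g(0)\ge\eta/24$.

(c) The edges entering markers carry total downward flow $O(n\bar a/K)$, and the total weight is $\Omega(Kd\bar a)$. □

**Reading the signs.** The estimate at a position $y$ depends only on signs at markers at least $s\ge R$ levels above $y$. If $y$ is within distance $R$ of $x$, all these markers lie on the path from the root to $x$. So the view from $x$ depends only on signs on that path.

Run the lifted chain $(X_t)$ from its designated state over the root, which does not depend on the signs. To define the run for inaccurate instances too, let it stay put whenever its node, label and view occur together in no accurate instance. The run can then be simulated by revealing each sign when its marker is first visited.

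Put
$$M_t=\sum_{u\text{ a marker visited by time }t}(\xi_u-\theta).$$
Under $\Pr_\theta$ this is a martingale with respect to the trajectory and the revealed signs. Each increment has absolute value at most 2. Its second moment is at most the probability that the step enters a marker from its parent.

Let $t=d\tau$, let $I$ be the indicator that $X_t$ lies over $L$, and let $f(\theta)=\mathbb E_\theta I$. The probability of a given trajectory and revealed signs depends on $\theta$ only through the factor $\prod_u(1+\theta\xi_u)/2$, taken over the revealed signs. The logarithmic derivative of this factor is $M_t/(1-\theta^2)$. Since $\mathbb E_\theta M_t=0$,
$$(1-\theta^2)f'(\theta)=\mathbb E_\theta\big[(I-g(\theta))M_t\big].\tag{4}$$

**Using the mixing time.** For $0\le h<d$, let $\Delta_h=M_{t-h\tau}-M_{t-(h+1)\tau}$. At least $(d-h-1)\tau$ steps precede this window. On $G_\theta$ the chain is a lifting, so Lemma 5.2(c) also bounds its stationary rate of entering markers. By (F1) and the orthogonality of martingale increments,
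$$\mathbb E_\theta\Delta_h^2\le\tau\big(\beta+2^{-(d-h-1)}+e^{-d}\big).\tag{5}$$

Now condition on all the signs, and on the trajectory up to time $t-h\tau$. This determines $\Delta_h$. On $G_\theta$, fact (F1) and Lemma 5.2(b) show that the conditional mean of $I$ is within $2^{-h}+O(d^{-24})$ of $g(\theta)$. Using Cauchy–Schwarz and $|\Delta_h|\le2\tau$, we obtain
$$\big|\mathbb E_\theta[(I-g(\theta))\Delta_h]\big|\le2^{-h}\sqrt{\mathbb E_\theta\Delta_h^2}+O(\tau d^{-24}).\tag{6}$$

Sum (6) over $h$, and apply (4) and (5). As $\tau\le d^4$ and $\theta\le1/3$, this gives
$$|f'(\theta)|\le3\sqrt{\tau\beta}+O(d^{-19})\qquad(0\le\theta\le1/n).$$
On the other hand, (F1) and Lemma 5.2(b) give $f(\theta)=g(\theta)+O(d^{-24})$. Therefore
$$\frac{\eta}{24}\le g(1/n)-g(0)\le\frac{3\sqrt{\tau\beta}}{n}+O(d^{-19}).$$
The error term is negligible because $\eta\ge d^{-1/2}/20$. We conclude that
$$\tau=\Omega(\eta^2n^2/\beta)=\Omega(\eta^2K^2nd)=\Omega(\delta^2d^2/s).$$
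Together with $\tau\ge d$, this proves the theorem. □

**Corollary 5.3.** *Let $b\ge d$, with $d$ sufficiently large. The least worst-case value of $\tau(1/4)$ achievable by an $R$-local lifting is:*

*(a) $\Theta(d+\delta^2d^2/R)$, if $0<\delta\le1$ and $1\le R\le d$;*

*(b) $\Theta(\delta^2d^2)$, if $1\le\delta\le d$ and $R$ is a constant. In this case the unlifted chain attains the bound.*

*Proof.* Theorems 4.1 and 5.1 give everything except the upper bound in (b). In the unlifted chain, the expected time to move from $v$ to its parent is the weight of $T_v$ divided by $\widetilde N_v$. By (3) this is $O(\delta^2d)$. So the root is reached from anywhere in expected time $O(\delta^2d^2)$. By (1), the same holds for every set of stationary mass at least $1/4$.

Peres and Sousi [13, Theorem 1.1] proved that the mixing time $\tau(1/4)$ of a finite, irreducible, reversible chain with holding probabilities at least $1/2$ is at most an absolute constant times the largest expected hitting time of such a set. Their theorem applies to the Sinclair–Jerrum chain, which is a 1-local lifting of itself. □

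## 6 Conclusions and future work

For $\delta\le1$, local lifting can exploit cancellation among counting errors even from the worst initial state. This reduces the mixing time from $O(\delta d^2)$ to $O(d+\delta^2d^2)$. Looking $R$ levels ahead divides the second term by $R$, and on trees of branching factor at least $d$ no $R$-local lifting does asymptotically better in the worst case.

Three questions remain. The first is whether the logarithm in Theorem 5.1 can be removed for binary trees. It arises because we space the markers widely enough for every family to be well balanced.

The second concerns size. Our lifting uses order $1/\delta$ copies of each node, while that of [6] uses two. We do not know whether a bounded number of copies can give mixing time $O(d+\delta^2d^2)$ at constant radius.

Finally, when $\delta$ and $R$ are both large we have the lower bound of Theorem 5.1, but no matching construction.
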